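# Minimax Sample Sizes for Chance Constrained Selection of the Best with Many Solutions or Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance constrained selection of the best (CCSB) asks for the solution with the largest mean among those of $k$ simulated solutions that satisfy $m$ probabilistic constraints. Hong, Luo, and Nelson (2015) guarantee correct selection with probability $1-\alpha$ under an indifference-zone assumption, using a first stage of order $k\log((k+m)/\alpha)$ replications. We give a procedure that guarantees a good selection in every configuration, for normal primary outputs with unknown variances and arbitrarily dependent secondary outputs. We also bound from below the cost of every procedure with this guarantee. For $\alpha\le1/3$, with thresholds, tolerances, and variances in fixed compact ranges, the minimax expected sample size has order $k\log(m/\alpha)$. We find its leading constant when $m/\alpha\to\infty$ and either $k\to\infty$ or $\log(1/\alpha)=o(\log m)$. For fixed $\alpha$ and $k\ge\log^4(m/\alpha)$, we find the cost per solution up to an additive constant. For fixed $k$ and $\alpha\to0$, a different leading constant can arise. For identical constraints we compute it by a recursion, up to a term that vanishes with the primary variances.

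*Keywords:* simulation; ranking and selection; chance constraints; good selection; minimax sample size; sequential tests

## 1. Introduction

Ranking and selection (R&S) procedures use simulation to choose among finitely many solutions while controlling the probability of a poor choice. Often a solution must also meet service requirements, such as limits on the probabilities of a stockout or a long wait. Hong et al. (2015) called the resulting problem *chance constrained selection of the best* (CCSB). Their procedure tests every solution for feasibility and applies the procedure of Kim and Nelson (2001) to those that pass.

Their main result (Theorem 2, extended to $m$ constraints in their §5.2) guarantees correct selection with probability $1-\alpha$ when the best feasible solution satisfies every constraint with a margin and leads the other feasible solutions by $\delta$. For identical constraints, each test receives error $\alpha/(m+k-1)$. The cost *per solution* therefore grows with $k$.

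In this paper we remove the assumption on the configuration, remove the growth with $k$, and determine how many replications the problem requires. The output model is theirs, with a normal primary measure of unknown variance. Our sample size results assume that $\alpha\le1/3$ and that thresholds, tolerances, and variances lie in fixed compact ranges.

To describe the results, suppose that every constraint has violation limit $\gamma$ and tolerance $\gamma-q$. Let $I$ be the Kullback–Leibler divergence of Bernoulli($\gamma$) from Bernoulli($q$), and let $\sigma_i^2$ be the primary variance of solution $i$. We show that the minimax expected sample size is asymptotic to

$$\Big(1-\alpha-\frac{\alpha}{k}\Big)\sum_{i=1}^k\max\left\{\frac{\log(m/\alpha)}{I},\ \frac{2\log(1/\alpha)}{\log(1+\delta^2/\sigma_i^2)}\right\}$$

whenever $m/\alpha\to\infty$ and either $k\to\infty$ or $\log(1/\alpha)=o(\log m)$. This follows from finite-sample bounds that also cover unequal constraints (Theorem 3). For fixed $\alpha$, $m\to\infty$, and $k\ge\log^4(m/\alpha)$, these bounds give a cost per solution of

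$$(1-\alpha)\,\frac{\log m+\log\log m}{I}+O(1).$$

We also show that the first formula can fail when $k$ is fixed and $\alpha\to0$. When the primary variances are small, the hard case is then a *staircase* in which better solutions lie ever closer to the constraint boundary. Theorem 4 gives the resulting constant, up to a term that vanishes with those variances.

Other constrained R&S procedures also divide the error among the solutions (Andradóttir and Kim 2010, Batur and Kim 2010, Healey et al. 2014), as does the recent Bernoulli feasibility procedure of Kim et al. (2026). In the bandit literature, David et al. (2018), Katz-Samuels and Scott (2019), and Cai and Kandasamy (2025) give upper and lower bounds for related constrained problems, separated by at least constant and logarithmic factors. Lardy et al. (2025) obtain exact constants for a fixed instance as $\alpha\to0$, and Degenne and Koolen (2019) do so for general problems with several correct answers. Those limits hold the size of the problem fixed.

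Without constraints, cost linear in $k$ is attainable (Even-Dar et al. 2006, Zhong and Hong 2022). Hassidim et al. (2020) obtain a leading constant for bounded outputs and show that it is sharp among elimination algorithms. To our knowledge, no earlier work gives the minimax constant for constrained selection or its dependence on the number of constraints.

We borrow several ideas. Protecting only the best solution from rejection, and equalizing sample sizes across constraints, both come from Hong et al. (2015). Hassidim et al. (2020) use a random subset to deal with many nearly best solutions. Randomized stopping at time zero, which produces the factor $1-\alpha$, is used in channel coding by Polyanskiy et al. (2011). Our lower bound adapts the truncated second moment method (Ingster 1997) to stopping times. Fellouris and Tartakovsky (2012) study the corresponding one-sided test for a fixed number of alternatives as $\alpha\to0$.

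We formulate the problem in §2 and develop tests for one solution in §3. The procedure, its validity, and its cost are in §4. We prove the minimax results in §5, evaluate the formulas in §6, and conclude in §7.

## 2. Problem Formulation and Solution Overview

There are $k\ge2$ solutions. Solution $i$ produces i.i.d. replications $(X_{ij},Y_{ij}^{(1)},\dots,Y_{ij}^{(m)})$, $j=1,2,\dots$, where $X_{ij}\sim\mathrm N(\mu_i,\sigma_i^2)$ with both parameters unknown. The outputs of a replication may be arbitrarily dependent. With $p_{is}=\Pr\{Y_{ij}^{(s)}<0\}$, the problem is

$$\max_i\ \mu_i\quad\text{s.t.}\quad p_{is}\le\gamma_s,\quad s=1,\dots,m.$$

Constraint $s$ has a tolerance $\delta_s$, and $q_s=\gamma_s-\delta_s$ satisfies $0<q_s<\gamma_s<1/2$. Call solution $i$ *$u$-feasible* if $p_{is}\le\gamma_s-u\delta_s$ for all $s$. It is *feasible* if this holds with $u=0$, and *clearly feasible* if it holds with $u=1$.

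Let $\mu^*$ be the largest mean of a clearly feasible solution, with $\mu^*=-\infty$ if there is none. A procedure samples adaptively, may randomize, and returns an element of $\{0,1,\dots,k\}$. Given $\delta>0$, a *good selection* (GS) occurs if it returns a feasible $i$ with $\mu_i>\mu^*-\delta$, or returns $0$ when no solution is clearly feasible.

The indifference-zone assumption of Hong et al. (2015) is that the best feasible solution is clearly feasible and leads all other feasible solutions by at least $\delta$. Under that assumption, good selection is correct selection. They also state a good-selection corollary. Its proof does not address the possibility that one acceptable solution eliminates the best one and is later eliminated itself (on this difficulty, see Eckman and Henderson 2021), and we do not use it.

Let $0<\alpha\le1/3$. A procedure is *valid* if, in every configuration of independently simulated solutions, it stops almost surely and $\Pr\{\mathrm{GS}\}\ge1-\alpha$. With $N$ the total number of replications, define

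$$N^*=\inf_{\text{valid procedures}}\ \sup\ \mathrm E(N),$$

where the supremum is over all such configurations with variances $\sigma_1^2,\dots,\sigma_k^2$.

For sample size bounds only, we fix $c_*\in(0,1)$ and assume

$$q_s\ge c_*,\qquad \delta_s\ge c_*,\qquad c_*\le\sigma_i/\delta\le1/c_*.\tag{1}$$

The letters $c$ and $C$ denote positive constants that depend only on $c_*$ and may change from line to line. They never depend on $k$, $m$, or $\alpha$.

Let $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and put

$$L=\log\frac1\alpha,\qquad \Lambda=\log\frac m\alpha,\qquad a=\min\Big\{\alpha,\frac1\Lambda\Big\},\qquad \beta=\frac a{4k},\qquad b=\log\frac1\beta,$$

$$I_s=\mathrm{kl}(\gamma_s,q_s),\qquad \kappa_i=\tfrac12\log(1+\delta^2/\sigma_i^2).$$

For $x\in(0,1)$, let $\nu(x)$ be the positive root of $\sum_s e^{-\nu(x)I_s}=x$. The central quantities are

$$\nu=\nu(a),\qquad n_i=\max\{\nu,\ L/\kappa_i\},\qquad N^\circ=\Big(1-\alpha-\frac\alpha k\Big)\sum_{i=1}^kn_i.\tag{2}$$

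For identical constraints, $\nu=\log(m/a)/I$. In general, since $1<L\le\log(1/a)\le\Lambda$,

$$c\Lambda\le\nu\le n_i\le C\Lambda,\qquad \nu(a/4)\le\nu+C.\tag{3}$$

Our procedure has three steps.

**Benchmark.** A small random subset of the solutions is examined accurately. This gives a lower bound on the mean of some feasible solution.

**Screening.** Each remaining solution is simulated until it is shown either not to be clearly feasible or not to beat the benchmark by $\delta$. *The error allowances of these tests do not depend on $k$.*

**Selecting the Best.** Solutions that survive long enough are certified at a level that does depend on $k$, and the best of them is returned. *The benchmark ensures that few solutions incur this cost.*

## 3. Feasibility and Mean Tests

This section concerns one solution, so we drop the index $i$. Let $Z_s(n)$ count the violations of constraint $s$ in the first $n$ replications. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $y$ with probability at most $1/y$.

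### 3.1. Sequential Screening Tests

The log-likelihood ratio of $\gamma_s$ against $q_s$ is

$$W_s(n)=nI_s+d_s\big(Z_s(n)-n\gamma_s\big),\qquad d_s=\log\frac{\gamma_s(1-q_s)}{q_s(1-\gamma_s)}.$$

**Lemma 1.** *Let $\tau$ be the first $n$ at which $W_s(n)\ge\nu(x)I_s$ for some $s$. If the solution is clearly feasible, then $\Pr\{\tau<\infty\}\le x$. If it is not $\varepsilon$-feasible, where $0\le\varepsilon\le1/4$, then $\mathrm E(\tau)\le(1+4\varepsilon)(\nu(x)+C)$.*

*Proof.* If $p_s\le q_s$, then $e^{W_s(n)}$ is a supermartingale. Ville's inequality and the definition of $\nu(x)$ give the first claim.

The drift of $W_s$ is affine and increasing in $p_s$. It equals $I_s$ at $\gamma_s$ and $-\mathrm{kl}(q_s,\gamma_s)$ at $q_s$. Because $y(1-y)$ increases on $(0,1/2)$,

$$I_s-\mathrm{kl}(q_s,\gamma_s)=\int_{q_s}^{\gamma_s}\frac{\gamma_s+q_s-2y}{y(1-y)}\,dy\ge0.$$

Hence the drift is at least $(1-2\varepsilon)I_s$ when $p_s>\gamma_s-\varepsilon\delta_s$. Increments are at most $\log(\gamma_s/q_s)$, so Wald's identity gives

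$$\mathrm E(\tau)\le\frac{\nu(x)I_s+\log(\gamma_s/q_s)}{(1-2\varepsilon)I_s}.\qquad\square\tag{4}$$

For the primary measure we use repeated $t$ intervals, in the manner of Darling and Robbins (1967). If $t_f$ has Student's distribution with $f$ degrees of freedom, then

$$\Pr\{|t_f|\ge h\}\le(1+h^2/f)^{-f/2}.\tag{5}$$

To see this, condition on the denominator and use $\Pr\{|\mathrm N(0,1)|\ge y\}\le e^{-y^2/2}$. Let $\bar X(n)$ be the sample mean, and for $n\ge2$ define

$$w(n;x)^2=\Big[(n^2/x)^{2/(n-1)}-1\Big]\,\frac1n\sum_{j=1}^n\big(X_j-\bar X(n)\big)^2.$$

By (5), $\Pr\{|\bar X(n)-\mu|\ge w(n;x)\}\le x/n^2$. Therefore,

$$\Pr\{|\bar X(n)-\mu|<w(n;x)\text{ for all }n\ge2\}\ge1-x.\tag{6}$$

**Lemma 2.** *Let $x\le1/3$, $y\in[1/2,1]$, and $\xi\in\{0,1\}$. Let $T$ be the first $n\ge2$ with $\xi(\bar X(n)-\mu)+w(n;x)\le y\delta$. Then*

$$\mathrm E(T)\le\frac{\log(1/x)}{y^2\kappa}+C\log\big(1+\log(1/x)\big).$$

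*Proof.* Rescale so that $\sigma=1$. Let $\zeta_j=(X_j-\mu,\,(X_j-\mu)^2-1)$ and $S_n=\zeta_1+\dots+\zeta_n$. For $z_2>-1$, put

$$g(z)=\tfrac12\log\Big(1+\frac{(y\delta-\xi z_1)_+^2}{1+z_2}\Big).$$

Since $\sum_j(X_j-\bar X(n))^2\le\sum_j(X_j-\mu)^2$, every $1\le n<T$ satisfies

$$(n-1)\,g(S_n/n)<\log(n^2/x).$$

The function $g$ is nonnegative, and it is smooth near $0$. Hence $g(z)\ge g(0)+\nabla g(0)\cdot z-C|z|^2$ on its whole domain: near $0$ this is Taylor's theorem, and elsewhere the right side is negative for large $C$. Using also $|z|\le1+|z|^2$, we obtain

$$ng(0)+\nabla g(0)\cdot S_n\le\log(n^2/x)+C+C|S_n|^2/n,\qquad 1\le n<T.\tag{7}$$

Let $\tau=\min\{T,n'\}$ for an integer $n'\ge2$, and put $H=1+\log\mathrm E(\tau)$. We need four facts.

- Optional stopping gives $\mathrm E(S_\tau)=0$.
- We have $\mathrm E\,e^{|\zeta_\tau|/4}\le\mathrm E\sum_{j\le\tau}e^{|\zeta_j|/4}\le C\,\mathrm E(\tau)$, so Jensen's inequality gives $\mathrm E|\zeta_\tau|\le CH$.
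- Since $\mathrm E|\zeta_j|^2=3$, the process $|S_n|^2/n-3\sum_{j\le n}1/j$ is a supermartingale. Thus $\mathrm E(|S_\tau|^2/\tau)\le3H$.
- Similarly, $\mathrm E(|\zeta_\tau|^2/\tau)\le\mathrm E\sum_{j\le\tau}|\zeta_j|^2/j\le3H$.

Apply (7) at $n=\tau-1$, write $S_{\tau-1}=S_\tau-\zeta_\tau$, and take expectations. This gives

$$g(0)\,\mathrm E(\tau)\le\log(1/x)+C\big(1+\log\mathrm E(\tau)\big).$$

It follows that $\mathrm E(\tau)\le C\log(1/x)$, which we substitute into the right side. Finally, $g(0)\ge y^2\kappa$ by concavity, and we let $n'\to\infty$. $\square$

### 3.2. Audits

An audit combines a binomial test like that of Hong et al. (2015) with the two-stage interval of Stein (1945). Let $F(\cdot\,;n,p)$ be the binomial distribution function. For a precision $u\in(0,1]$, define

$$z_s(n)=\max\{z\in\{-1,0,\dots,n\}:F(z;n,\gamma_s)\le\beta\},$$

$$n_0(u)=\min\Big\{n\ge1+2b:\ \sum_s\big[1-F(z_s(n);n,\gamma_s-u\delta_s)\big]\le\beta\Big\}.$$

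**Procedure 1 (Audit with Precision $u$)**

*Step 1.* Take $n_0=n_0(u)$ replications. The solution *passes* if $Z_s(n_0)\le z_s(n_0)$ for all $s$.

*Step 2.* Let $S^2$ be the unbiased sample variance of the primary outputs, and let $h^2=(n_0-1)(\beta^{-2/(n_0-1)}-1)$. Continue to a total of $M=\max\{n_0,\lceil4h^2S^2/(u\delta)^2\rceil\}$ replications.

*Step 3.* Report $\ell=\bar X(M)-u\delta/2$.

Call an audit *correct* if $\mu-u\delta<\ell<\mu$, the solution fails when it is infeasible, and the solution passes when it is $u$-feasible.

**Lemma 3.** *An audit is correct with probability at least $1-2\beta$. Moreover, $(\mathrm E M^2)^{1/2}\le C(\Lambda+b)/u^2$. If $u=1$, then $\mathrm E(M)\le\nu+C(\sqrt{\Lambda b}+b)$.*

*Proof.* By construction and binomial monotonicity, the pass decision is wrong with probability at most $\beta$. By Stein (1945), $\sqrt M(\bar X(M)-\mu)/S$ has the $t_{n_0-1}$ distribution. So (5) shows that the bounds on $\ell$ fail with probability at most $\beta$.

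Since $n_0-1\ge2b$, we have $h^2\le4b$. Also $\mathrm E(S^4)\le3\sigma^4$. Hence $(\mathrm E M^2)^{1/2}\le n_0(u)+Cb/u^2$, and it remains to bound $n_0(u)$.

By Hoeffding's inequality, $Z_s(n)>z_s(n)$ implies $Z_s(n)>n\gamma_s-\sqrt{nb/2}$. Suppose that $p_s=\gamma_s-u\delta_s$ and $n\ge2\log(m/\beta)/(uc_*)^2$. A second use of Hoeffding's inequality bounds the probability of this event by $\beta/m$. Thus $n_0(u)\le C(\Lambda+b)/u^2$.

For $u=1$, the same event implies $W_s(n)>nI_s-d_s\sqrt{nb/2}$, and $\mathrm E\,e^{W_s(n)}=1$. At $n=\nu+y$ with $y\ge0$, Markov's inequality therefore bounds the sum defining $n_0(1)$ by

$$\sum_se^{-nI_s+d_s\sqrt{nb/2}}\le\exp\big(-cy+C\sqrt{(\nu+y)b}\big).$$

This is at most $\beta$ once $y\ge C(\sqrt{\Lambda b}+b)$. $\square$

## 4. Procedure BSS

### 4.1. The Procedure

**Procedure 2 (Benchmark, Screen, and Select: BSS)**

*Initialization.* Choose $r\in\{0,\dots,k\}$ and $\varepsilon\in(0,1/4]$. Draw a uniformly random set $R$ of $r$ solutions, independently of the simulation.

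*Benchmark.* Audit every $i\in R$ with precision $\varepsilon$. Let $\ell^*$ be the largest $\ell_i$ among those that pass, or $-\infty$ if none passes.

*Screening.* For each $i\notin R$, run an audit with precision 1, one replication at a time. Abandon the audit and discard $i$ at the first $n$ for which either

$$W_{is}(n)\ge\nu(a/4)I_s\quad\text{for some }s,\tag{8}$$

or

$$n\ge2\quad\text{and}\quad\bar X_i(n)+w_i(n;a/4)\le\ell^*+\delta.\tag{9}$$

*Selecting the Best.* The *candidates* are the solutions that complete and pass an audit. Return the candidate with the largest $\ell_i$, or $0$ if there is none.

**Remark 1.** The procedure simulates each solution in one uninterrupted run. It uses neither $c_*$ nor the variances. Its analysis involves only the marginal law of each solution's replications, so common random numbers (CRN) are allowed.

### 4.2. Error Allocation and Statistical Validity

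Condition on $R$, and define each solution's audit on its full sequence of replications, whether or not the audit is abandoned. By Lemma 3, all audits are correct with probability at least $1-2k\beta=1-a/2$. In that case every candidate is feasible and has $\ell_i<\mu_i$. If no solution is clearly feasible, the output is therefore good.

Otherwise, fix a clearly feasible $i^*$ with mean $\mu^*$. By Lemma 1 and (6), with probability at least $1-a/2$, solution $i^*$ never satisfies (8) and all its intervals cover $\mu^*$. Suppose that this holds and that all audits are correct. There are two possibilities.

- Solution $i^*$ completes its audit. Then it is a candidate, and $\ell_{i^*}>\mu^*-\delta$.
- Solution $i^*$ is discarded by (9). Then $\mu^*<\ell^*+\delta$, and $\ell^*$ belongs to a candidate.

In both cases the returned solution $i$ is feasible and satisfies $\mu_i>\ell_i>\mu^*-\delta$. We have proved the following theorem.

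**Theorem 1.** *For every $r$ and $\varepsilon$, every configuration, and any dependence among the solutions, Procedure BSS stops almost surely and $\Pr\{\mathrm{GS}\}\ge1-a\ge1-\alpha$. In particular, under the indifference-zone assumption it selects the best feasible solution with probability at least $1-\alpha$.*

### 4.3. Expected Sample Size

**Theorem 2.** *Assume (1). The following bounds hold in every configuration and for any dependence among the solutions. With $r=\lceil k^{1/4}\rceil$ and $\varepsilon=k^{-1/4}/4$,*

$$\mathrm E(N)\le\sum_in_i+Ck\big[\log(1+L)+\Lambda k^{-1/4}\big].$$

*With $r=0$,*

$$\mathrm E(N)\le\sum_in_i+Ck\big[\sqrt{\Lambda b}+b\big].$$

*Proof.* The number $N_i$ of replications of solution $i$ never exceeds its audit size $M_i$. Lemma 3 therefore gives the second bound.

For the first bound, the benchmark step costs at most $Cr(\Lambda+b)/\varepsilon^2$ in expectation. List the $\varepsilon$-feasible solutions by decreasing mean, breaking ties by index. Let $G$ consist of those listed before the first member of $R$, or of the whole list if it contains no member of $R$. The first $j$ entries all avoid $R$ with probability at most $(1-r/k)^j$, so $\mathrm E|G|\le k/r$.

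Now condition on $R$ and consider $i\notin R$.

*Case 1: $i$ is not $\varepsilon$-feasible.* Lemma 1 and (3) give $\mathrm E(N_i)\le\nu+C+C\varepsilon\Lambda$.

*Case 2: $i\in G$.* Lemma 3 gives $\mathrm E(N_i)\le C(\Lambda+b)$.

*Case 3: $i$ is $\varepsilon$-feasible and $i\notin G$.* Some $\varepsilon$-feasible member of $R$ has mean at least $\mu_i$. If all benchmark audits are correct, then $\ell^*>\mu_i-\varepsilon\delta$. On that event $N_i\le T$, where $T$ is the time in Lemma 2 with $\xi=1$, $y=1-\varepsilon$, and $x=a/4$. We have

$$\mathrm E(T)\le\frac{\log(1/a)}{\kappa_i}+C\log\big(1+\log(1/a)\big)+C\varepsilon\Lambda\le n_i+C\log(1+L)+C\varepsilon\Lambda.$$

The second inequality is immediate if $a=\alpha$. If $a=1/\Lambda$, it follows from $C\log\Lambda\le\nu+C'$ for a suitable constant $C'$, by (3).

Some benchmark audit is incorrect with probability at most $2r\beta\le r/k$. By the Cauchy–Schwarz inequality and Lemma 3, this event adds at most $C(\Lambda+b)\sqrt{r/k}$ to $\mathrm E(N_i)$.

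Summing over $i$ and averaging over $R$ gives

$$\mathrm E(N)\le\sum_in_i+Ck\log(1+L)+C(\Lambda+b)\Big(\frac r{\varepsilon^2}+\frac kr+k\varepsilon+\sqrt{rk}\Big).$$

The last factor is at most $Ck^{3/4}$. The result follows because $b\le\Lambda+\log(4k)$ and $k^{3/4}\log(4k)\le Ck$. $\square$

## 5. Minimax Sample Sizes

### 5.1. Detecting a Hidden Violation

Consider $m$ independent sequences of i.i.d. indicators, together with auxiliary randomness independent of them. Under $P_0$, sequence $s$ has success probability $p_s^0$. Under $P_s$, this one probability changes to $p_s^1\ne p_s^0$, and nothing else changes. All these probabilities lie in $(0,1)$.

In this subsection, $W_s(n)$ is the log-likelihood ratio of $P_s$ to $P_0$ after $n$ observations. Put $J_s=\mathrm{kl}(p_s^1,p_s^0)$ and $J=\min_sJ_s$, and let $\rho$ satisfy $|W_s(1)|\le\log\rho$ for all $s$. Constants here may also depend on $\rho$ and on a lower bound for $J$.

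Given $x\in(0,1)$, let $v$ solve $\sum_se^{-vJ_s}=x$, and put $\omega_s=e^{-vJ_s}/x$. Under $\bar P$, an index $S$ is drawn with probabilities $\omega_s$, and the data then follow $P_S$.

Let $\mathcal F_n$ be generated by the auxiliary randomness and the first $n$ indicator vectors. Let $N$ be a stopping time that is finite under all these laws, let $D\in\mathcal F_N$, and put $Q=W_S(N)/J_S$.

**Lemma 4.** *For $0\le t\le v$ and $0<\eta<1$,*

$$\bar P\{D,\ Q\le t\}\le P_0(D)+\Big(1+\sqrt{\rho P_0(D)/x}\Big)e^{-(v-t)J/4},\tag{10}$$

$$\bar P\{|Q-N|>\eta\max(N,v)\}\le C/(\eta^2v).\tag{11}$$

*Proof.* Let $t'=(v+t)/2$, and let $\tau_s$ be the first $n$ with $W_s(n)\ge t'J_s$. Under $P_s$, the process $e^{-W_s(n)}$ is a martingale. Ville's inequality, applied from time $\tau_s$, gives

$$\bar P\{\tau_S\le N,\ Q\le t\}\le e^{-(v-t)J/2}.$$

Next define $U_n=\sum_s\omega_se^{W_s(n\wedge\tau_s)}$. A change of measure gives

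$$\bar P\{D,\ N<\tau_S\}\le\mathrm E_0(1_DU_N).$$

Under $P_0$, the processes $e^{W_s(n\wedge\tau_s)}$ are independent martingales with mean 1, and the $s$th is bounded by $\rho e^{t'J_s}$. Therefore,

$$\mathrm{Var}_0(U_n)\le\rho\sum_s\omega_s^2e^{t'J_s}=\frac\rho x\sum_s\omega_se^{-(v-t')J_s}\le\frac\rho x\,e^{-(v-t)J/2}.$$

Since $(U_n-1)^2$ is a bounded submartingale, the same bound holds for $\mathrm E_0(U_N-1)^2$. Write $\mathrm E_0(1_DU_N)=P_0(D)+\mathrm E_0[1_D(U_N-1)]$ and apply the Cauchy–Schwarz inequality. Adding the two cases proves (10).

Under $P_s$, the process $W_s(n)/J_s-n$ is a centered random walk whose increments have variance at most $C$. Apply Kolmogorov's maximal inequality on $n\le v$ and on each block $2^{j-1}v<n\le2^jv$, $j\ge1$. The bounds sum to (11). $\square$

The next lemma turns (10) into a bound with constant additive error. Its proof separates early from late decisions, which is what captures the $\log\log m$ term.

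**Lemma 5.** *Suppose that $x=a$, $v\ge c\Lambda$, and $P_0(D)\le\alpha$. Then*

$$\bar{\mathrm E}(N)\ge\big(\bar P(D)-\alpha\big)v-C.$$

*Proof.* We may assume $\bar{\mathrm E}(N)<\infty$. Wald's identity gives $\bar{\mathrm E}(N)=\bar{\mathrm E}(Q)$. Ville's inequality gives $\bar P\{Q\le-y\}\le e^{-yJ}$ for $y\ge0$. Hence

$$\bar{\mathrm E}(N)\ge v\bar P(D)-\int_0^v\bar P\{D,\ Q\le t\}\,dt-\frac1J.\tag{12}$$

Split $D$ into $D_1=D\cap\{N\le v/2\}$ and $D_2=D\cap\{N>v/2\}$, and put $\alpha_j=P_0(D_j)$. By (11) with $\eta=1/8$, outside an event of probability $C/v$ we have $Q\le3v/4$ on $D_1$ and $Q>v/4$ on $D_2$.

For $D_1$, use (10) with $t=3v/4$. Since $\alpha/a\le\Lambda\le Cv$,

$$\bar P(D_1)\le\alpha_1+(1+C\sqrt v)e^{-vJ/16}+C/v\le\alpha_1+C/v.$$

So $D_1$ contributes at most $\alpha_1v+C$ to the integral in (12).

For $D_2$, the range $t\le v/4$ contributes at most $C$. By (10), the remaining range contributes at most

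$$\tfrac34\alpha_2v+C+C\sqrt{\alpha_2/a}.$$

If $a=\alpha$, the last term is at most $C$. If $a=1/\Lambda$, it is at most $C\sqrt{\alpha_2v}$, and hence at most $\alpha_2v/4+C$.

The integral in (12) is therefore at most $(\alpha_1+\alpha_2)v+C\le\alpha v+C$. $\square$

To apply these lemmas to a selection procedure, we use configurations in which $Y_{ij}^{(s)}\in\{-1,1\}$ and all outputs are independent. Fix a solution $i$ and treat everything except its violation indicators as auxiliary randomness. Then $N_i$ is a stopping time, and the procedure's output is $\mathcal F_{N_i}$-measurable.

### 5.2. Many Solutions or Many Constraints

We can now prove the main result.

**Theorem 3.** *Assume (1), and let $N^\circ$ be given by (2). For all $k\ge2$, $m\ge1$, and $\alpha\le1/3$,*

$$-C(k+L)\ \le\ N^*-N^\circ\ \le\ Ck\min\Big\{\log(1+L)+\Lambda k^{-1/4},\ \sqrt{\Lambda b}+b\Big\}.$$

*The upper bound is achieved by a procedure that does not know the variances and remains valid under CRN.*

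*Proof. Upper bound.* With probability $\phi=(\alpha-a)(k+1)/k$, return a uniformly random element of $\{0,\dots,k\}$ without sampling. Otherwise run Procedure BSS, with whichever setting in Theorem 2 has the smaller bracketed term.

At least one output is always good. By Theorem 1, the error probability is thus at most $\phi k/(k+1)+a=\alpha$. Since $an_i\le C$,

$$(1-\phi)\sum_in_i\le N^\circ+Ck,$$

and Theorem 2 gives the bound.

*Lower bound.* Fix a valid procedure and $\eta\in(0,1/4)$. In §5.1, take $p_s^0=q_s$, $p_s^1=\gamma_s+\eta$, and $x=a$. Then $v\ge c\Lambda$, all constants are uniform in $\eta$, and $v\to\nu$ as $\eta\to0$.

Let $K_1=\{i:v\ge L/\kappa_i\}$, and let $K_0$ be its complement. Draw a configuration, with the given variances, as follows.

- Each $i\in K_0$ has mean $0$ and $p_{is}=q_s$ for all $s$.
- Each $i\in K_1$ has mean $\delta$ and its own independent index $S_i$, drawn from $\omega$. It violates constraint $s=S_i$ with probability $\gamma_s+\eta$, and every other constraint $s$ with probability $q_s$.

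Let $\pi_i$ be the probability of returning $i$. This probability and the expectations below are averaged over the configuration.

Take $i\in K_1$. If we reset all its violation probabilities to $q_s$, then $i$ becomes the only good output. The event $D$ that $i$ is not returned therefore has $P_0(D)\le\alpha$. Lemma 5 gives

$$\mathrm E(N_i)\ge(1-\alpha-\pi_i)v-C.$$

Take $i\in K_0$. If we change its primary law to $\mathrm N(\delta,\sigma_i^2+\delta^2)$, then again $i$ becomes the only good output. The divergence of the original law from the new one is $\kappa_i$. Lemma 1 of Kaufmann et al. (2016) states that, when only solution $i$ is changed,

$$\kappa_i\,\mathrm E(N_i)\ge\mathrm{kl}\big(\Pr(D),\Pr{}'(D)\big)\tag{13}$$

for every event $D$ determined at termination, where $\Pr'$ is the changed law. Apply this given the indices $S_j$, with $D$ as before. Using $\mathrm{kl}(y,y')\ge y\log(1/y')-\log2$ and averaging, we obtain

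$$\mathrm E(N_i)\ge(1-\pi_i)L/\kappa_i-C.$$

All members of $K_1$ are infeasible, so $\sum_{i\in K_1}\pi_i\le\alpha$. Also $\sum_{i\in K_0}\pi_iL/\kappa_i\le CL$. Summing over $i$ gives

$$\mathrm E(N)\ge(1-\alpha)\sum_i\max\{v,L/\kappa_i\}-\alpha v-C(k+L).$$

Some configuration has expected cost at least this average. Let $\eta\to0$ and use $\nu\le k^{-1}\sum_in_i$. $\square$

**Corollary 1.** *Assume (1), $k\ge2$, and $\alpha\le1/3$.*

(a) *$ck\Lambda\le N^*\le Ck\Lambda$.*

(b) *$N^*/N^\circ\to1$ along every sequence of problems with $\Lambda\to\infty$ and $L/(k\Lambda)\to0$.*

(c) *If $k\ge\Lambda^4$, then $|N^*-(1-\alpha)\sum_in_i|\le Ck\log(1+L)$. In particular, for identical constraints, fixed $\alpha$, $m\to\infty$, and $k\ge\Lambda^4$,*

$$\frac{N^*}k=(1-\alpha)\,\frac{\log m+\log\log m}{I}+O(1).$$

*Proof.* By (3), $N^\circ$ has order $k\Lambda$. Theorem 3 gives the upper bound in (a), and it gives the lower bound when $\Lambda/L$ exceeds a large constant. For the other case, make all solutions clearly feasible with mean 0. At least $k-1$ of them have $\pi_i\le1/2$. For each of these, (13) gives $\kappa_i\mathrm E(N_i)\ge\mathrm{kl}(1/2,\alpha)\ge cL$.

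For (b), the lower remainder in Theorem 3 is $o(k\Lambda)$. For the upper remainder, it suffices to consider subsequences on which $k\to\infty$ or $k$ is constant. In the first case, the first term in the minimum is $o(\Lambda)$. In the second case $L=o(\Lambda)$, so $b=o(\Lambda)$ and the second term is $o(\Lambda)$.

Part (c) follows from Theorem 3 and (2). For fixed $\alpha$ and large $m$, we have $a=1/\Lambda$ and $n_i=\nu$. $\square$

**Remark 2.** Settling for the indifference-zone guarantee does not reduce the leading cost as $k\to\infty$. Every changed configuration in the lower-bound proof satisfies the indifference-zone assumption. Validity in other configurations was used only for $\sum_{i\in K_1}\pi_i\le\alpha$, and replacing $\alpha$ there by 1 loses at most $C\Lambda$. So every procedure with the guarantee of Hong et al. (2015) has worst-case expected cost at least $N^\circ-C(k+\Lambda)$.

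### 5.3. Few Solutions

Corollary 1(b) excludes fixed $k$ with $L$ comparable to $\Lambda$. In that regime, certifying a single solution is no longer a negligible expense.

Suppose that all constraints have the same $(\gamma,q)$, and fix $\lambda\in(0,1]$. Put $\psi_0=0$, and define $\theta_j\in(q,\gamma)$ and $\psi_j$ recursively by

$$\psi_j=\frac{\lambda}{\mathrm{kl}(\theta_j,\gamma)}=\psi_{j-1}+\frac1{\mathrm{kl}(\theta_j,q)}.\tag{14}$$

As $\theta_j$ moves from $q$ to $\gamma$, the middle expression increases to infinity and the last one decreases from infinity. The solution therefore exists and is unique. Moreover, $\theta_1<\theta_2<\cdots$ and $\psi_k>k/I$. Recursion (14) equates the cost of certifying solution $j$ with the cost of rejecting it and going on to the $j-1$ solutions below it.

**Theorem 4.** *Fix $k$, $\delta$, the variances, and the common pair $(\gamma,q)$. Let $\alpha\to0$, with $m$ varying so that $L/\Lambda\to\lambda\in(0,1]$. Then*

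$$\psi_k\le\liminf\frac{N^*}\Lambda\le\limsup\frac{N^*}\Lambda\le\psi_k+4\lambda\sum_{i=1}^k\frac1{\kappa_i}.$$

*The last term tends to zero with the primary variances.*

*Proof. Lower bound.* Give solution $j$ mean $j\delta$. Choose one of its constraints uniformly at random, independently across solutions, and give it violation probability $\theta_j$. Give its other constraints violation probability $q$. Let $\hat\jmath$ be the output of a valid procedure.

Fix a small $\eta>0$. If $x=\alpha$ and $P_0(D)\le\alpha$, then Lemma 4 gives

$$\bar P\{D,\ N\le(1-2\eta)v\}\le\alpha+(1+\sqrt\rho)e^{-\eta vJ/4}+\frac C{\eta^2v}.\tag{15}$$

This tends to zero as $\alpha\to0$ in both of the following applications.

First, if solution $l$ is made clearly feasible, no output below $l$ is good. Apply (15) to solution $l$, with $D=\{\hat\jmath<l\}$, $p_s^0=q$, and $p_s^1=\theta_l$. Here $v=\Lambda/\mathrm{kl}(\theta_l,q)$.

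Second, if the chosen constraint of solution $j$ is given violation probability $\gamma+\eta$, the output $j$ is not good. Condition on which constraint was chosen, and apply (15) to that single sequence, with $D=\{\hat\jmath=j\}$, $p^0=\gamma+\eta$, and $p^1=\theta_j$. Here $v=L/\mathrm{kl}(\theta_j,\gamma+\eta)$.

Thus, with probability tending to one, the total sample size is at least

$$(1-2\eta)\bigg[\frac{L}{\mathrm{kl}(\theta_{\hat\jmath},\gamma+\eta)}+\sum_{l>\hat\jmath}\frac\Lambda{\mathrm{kl}(\theta_l,q)}\bigg],$$

where the first term is omitted if $\hat\jmath=0$. Divide by $\Lambda$, let $\alpha\to0$, and then let $\eta\to0$. By (14), the limit is $\psi_k$ for every value of $\hat\jmath$.

*Upper bound.* First simulate each solution until $w_i(n;\alpha/(4k))\le\delta/2$. By (6), with probability at least $1-\alpha/4$, all sample means are then less than $\delta/2$ from the true means. By Lemma 2 with $\xi=0$, this step costs at most $4L\sum_i1/\kappa_i+o(\Lambda)$ in expectation. Relabel the solutions by increasing sample mean.

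Fix $0<\eta<(\theta_1-q)/2$, and put

$$n_j'=\Big\lceil\frac{\log(4m/\alpha)}{\mathrm{kl}(\theta_j-2\eta,q)}\Big\rceil,\qquad n_j''=\max\Big\{n_j',\Big\lceil\frac{\log(4k/\alpha)}{\mathrm{kl}(\theta_j,\gamma)}\Big\rceil\Big\}.$$

Examine $j=k,k-1,\dots,1$ in turn, using new independent replications. For the current solution, let $V(n)=\max_sZ_s(n)/n$.

- If $V(n_j')\ge\theta_j-2\eta$, discard $j$.
- Otherwise continue to $n_j''$ replications. Return $j$ if $V(n_j'')\le\theta_j$, and discard it if not.

Return $0$ if every solution is discarded.

Chernoff's bound says that a binomial proportion with mean $p$ lies at or beyond $\theta$, on the side away from $p$, with probability at most $e^{-n\,\mathrm{kl}(\theta,p)}$. Hence an infeasible solution is returned with total probability at most $\alpha/4$. A fixed best clearly feasible solution is discarded with probability at most $\alpha/4$ at each of its two looks. If none of these errors occurs and the sample means are accurate, the output is good. So the procedure is valid.

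We next show that a discard at the second look is rare, whatever the dependence among the constraints. By convexity of the maximum, $V(n+1)$ is at most the average of its $n+1$ leave-one-out versions. Hence $f(n)=\mathrm E\,V(n)$ is nonincreasing.

Changing one replication changes $V(n)$ by at most $1/n$. By the bounded differences inequality (McDiarmid 1989), each of the events $V(n)\ge f(n)+\eta$ and $V(n)\le f(n)-\eta$ has probability at most $e^{-2n\eta^2}$.

- If $f(n_j')\ge\theta_j-\eta$, the second look is reached with probability at most $e^{-2n_j'\eta^2}$.
- Otherwise $f(n_j'')<\theta_j-\eta$, and $V(n_j'')>\theta_j$ has probability at most $e^{-2n_j'\eta^2}$.

So, with probability tending to one uniformly over configurations, no solution is discarded at its second look. The examinations then use at most $\max_j\big(n_j''+\sum_{l>j}n_l'\big)$ replications, and they always use $O(\Lambda)$. Divide by $\Lambda$, let $\alpha\to0$, and then let $\eta\to0$. By (14), the limit is $\psi_k$. $\square$

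**Remark 3.** If $\lambda/\kappa_i\le1/I$ for all $i$, then $N^\circ/\Lambda\to k/I<\psi_k$. The condition $L/(k\Lambda)\to0$ therefore cannot be dropped from Corollary 1(b).

## 6. Numerical Examples

The numbers in this section are evaluations of formulas; we ran no simulation experiments.

Take the settings $\gamma=0.1$, $q=0.08$, $\alpha=0.05$, and $m=5$ of Hong et al. (2015). Then $I\approx0.002533$ and $\nu\approx1{,}818$. By (4), screening discards an infeasible solution after at most about $2{,}450$ replications on average, for every $k$.

By comparison, their first-stage sample size is $8{,}918$ at $k=101$. Their normal approximation gives about $1.6\times10^4$ at $k=10^4$ and $2.3\times10^4$ at $k=10^6$. Our figures exclude the benchmark audits, which are expensive. We do not claim an overall saving at moderate $k$.

The asymptotic comparison is as follows. Their first-stage size is asymptotic to $\log((m+k-1)/\alpha)/I_{\mathrm{Ch}}$, where $I_{\mathrm{Ch}}<I$ is the Chernoff information between the two Bernoulli laws. Each clearly feasible solution incurs this cost with probability at least $1-\alpha$. Suppose that $n_i=\nu$ for all $i$, in the regime of Corollary 1(b). Their worst-case cost then exceeds $N^*$ by a factor of at least

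$$(1+o(1))\,\frac I{I_{\mathrm{Ch}}}\cdot\frac{\log((m+k-1)/\alpha)}{\log(m/\alpha)}.$$

Here $I/I_{\mathrm{Ch}}\approx4.1$, and the second ratio is unbounded in $k$.

To illustrate Theorem 4, take $\lambda=1$ and let $q\uparrow\gamma$. Then $I\psi_j$ tends to $y_j$, where $y_0=0$ and

$$y_j=(1-x_j)^{-2}=y_{j-1}+x_j^{-2},\qquad 0<x_j<1.$$

This gives $y_1=4$, $y_2\approx6.66$, and $y_3\approx8.92$, where the many-solution formula would give 1, 2, and 3.

## 7. Conclusions

We have strengthened the guarantee of Hong et al. (2015) to good selection in every configuration and removed the $\log k$ factor from its cost. For $\alpha\le1/3$ and parameters in fixed compact ranges, the minimax cost has order $k\log(m/\alpha)$. Its leading constant is explicit under the conditions of Corollary 1(b). The cost per solution is known up to an additive constant when $\alpha$ is fixed and $k\ge\log^4(m/\alpha)$.

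Two regimes remain without an exact constant. When $m$ and $\alpha$ are both fixed, our bounds leave a bounded gap per solution. When $k$ is fixed and $\log(1/\alpha)$ is comparable to $\log(m/\alpha)$, Theorem 4 treats only identical constraints and becomes exact only as the primary variances vanish. In addition, Procedure BSS permits CRN but does not use them to reduce variance.

## References

Andradóttir S, Kim S-H (2010) Fully sequential procedures for comparing constrained systems via simulation. *Naval Res. Logist.* 57:403–421.

Batur D, Kim S-H (2010) Finding feasible systems in the presence of constraints on multiple performance measures. *ACM Trans. Modeling Comput. Simulation* 20:1–26.

Cai T, Kandasamy K (2025) Constrained best arm identification with tests for feasibility. arXiv:2511.09808.

Darling DA, Robbins H (1967) Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci. USA* 58:66–68.

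David Y, Szörényi B, Ghavamzadeh M, Mannor S, Shimkin N (2018) PAC bandits with risk constraints. *Internat. Sympos. Artificial Intelligence and Mathematics*.

Degenne R, Koolen WM (2019) Pure exploration with multiple correct answers. *Adv. Neural Inform. Processing Systems* 32.

Eckman DJ, Henderson SG (2021) Fixed-confidence, fixed-tolerance guarantees for ranking-and-selection procedures. *ACM Trans. Modeling Comput. Simulation* 31(2).

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learn. Res.* 7:1079–1105.

Fellouris G, Tartakovsky AG (2012) Nearly minimax one-sided mixture-based sequential tests. arXiv:1110.0902.

Hassidim A, Kupfer R, Singer Y (2020) An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.

Healey C, Andradóttir S, Kim S-H (2014) Selection procedures for simulations with multiple constraints under independent and correlated sampling. *ACM Trans. Modeling Comput. Simulation* 24(3).

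Hong LJ, Luo J, Nelson BL (2015) Chance constrained selection of the best. *INFORMS J. Comput.* 27:317–334.

Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6:47–69.

Katz-Samuels J, Scott C (2019) Top feasible arm identification. *Proc. Machine Learn. Res.* 89:1593–1601.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learn. Res.* 17:1–42.

Kim S-H, Nelson BL (2001) A fully sequential procedure for indifference-zone selection in simulation. *ACM Trans. Modeling Comput. Simulation* 11:251–273.

Kim T, Andradóttir S, Kim S-H, Zhou Y (2026) Feasibility determination for subjective probability constraints. arXiv:2605.27237.

Lardy T, Katsimerou C, Koolen WM (2025) Constrained best arm identification. *Adv. Neural Inform. Processing Systems* 38.

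McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics* (Cambridge University Press), 148–188.

Polyanskiy Y, Poor HV, Verdú S (2011) Feedback in the non-asymptotic regime. *IEEE Trans. Inform. Theory* 57:4903–4925.

Stein C (1945) A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16:243–258.

Zhong Y, Hong LJ (2022) Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Oper. Res.* 70:432–453.
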